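# Randomized Rounding for Planar Link Scheduling with the Physical Interference Model: The Exact Range of Power Exponents with Constant Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless links are often scheduled by solving a linear relaxation, rounding each link independently, and deleting links until the SINR constraints hold. We determine how much the deletions must cost. Links lie in the plane, the path-loss exponent is $\alpha>2$, and the SINR threshold is at least 1. Powers are either adjustable without limit, or given with a factor-two margin over the noise.

If a link of length $\ell$ uses power proportional to $\ell^\gamma$, the worst-case loss is bounded if and only if $2\le\gamma\le\alpha$. For every other exponent, uniform power included, it is $\Theta(k/\log k)$, where $k$ is the logarithm of the ratio of the longest to the shortest link. The same range of exponents is exactly where two other tasks are possible in every network. One is serving single-hop Bernoulli traffic of known rates with constant delay at a constant fraction of capacity. The other is approximating a monotone submodular utility within a constant factor with polynomially many value queries. All three constant bounds also hold with power control. For an arbitrary set of allowed lengths and powers, one parameter $w$ places the worst-case loss between $\Omega(w/\log w)$ and $O(w)$.

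## I. Introduction

Links that share a channel disturb each other, so a scheduler has to decide which of them transmit together. In the protocol interference model this decision is governed by pairwise conflicts. In the physical interference model [2], a receiver hears the sum of all other signals, and many individually harmless senders can together drown a link.

Fan, Zhang and Ren [1] schedule under the physical model in three steps. They relax an integer program, round its variables independently, and adjust the result with the help of the fractional values. Their guarantee depends on the change $\Delta A$ of the throughput during the adjustment, for which they give no nontrivial bound. This leaves a basic question. *If links are drawn independently, at rates that the network can sustain, how much of the draw can be transmitted?*

The question is not tied to one algorithm. Random traffic performs the same draw in every slot, and so does the standard method for maximizing submodular utilities, such as the coverage provided by a set of reporting sensors.

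In this paper we answer the question and derive the consequences for both problems. The table gives our worst-case bounds under the assumptions of Section III. Here $n$ is the number of links, $k$ is the length diversity of [1], and $w$ is a *power diversity* defined in Section III.

| Powers | Loss in repair | Delay at a small constant load | Ratio for monotone submodular utility |
|---|---|---|---|
| Power control | $O(1)$ | $O(1)$ | $O(1)$ |
| $\ell^\gamma$, $2\le\gamma\le\alpha$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\ell^\gamma$, any other $\gamma$ | $\Theta(k/\log k)$ | $\Omega(k/\log k)$ | $\Omega(\log\log n)$ |
| Arbitrary | $O(w)$ and $\Omega(w/\log w)$ | $\Omega(w/\log w)$ | $O(w)$ |

The $O(1)$ and $O(w)$ bounds are attained in polynomial time. The $O(k/\log k)$ rule needs the rates to be written as a mixture of feasible sets. The lower bounds use no complexity assumption. The delay bound holds even for schedulers that know the future, and the submodular bound holds for all algorithms that make polynomially many value queries. We also prove that, with power control or $2\le\gamma<\alpha$, constant loss is impossible unless the repair consults the fractional solution, as the repair in [1] does.

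Section II discusses earlier work and Section III fixes the model. Section IV gives the rounding algorithm, and Section V turns it into a packet scheduler. Section VI proves the lower bounds and the matching upper bound for power laws. Section VII concludes.

## II. Related work

A feasible set of maximum cardinality can be approximated within a constant factor for uniform power [3], for monotone sublinear powers [4], and with power control [5]. These results do not protect each individual link, which is what a repair rule has to do.

The closest work is that of Halldórsson and Mitra [6] and of Halldórsson and Tonoyan [7], [8]. The rounding in [6] has constant loss for the single exponent $\gamma=\alpha$. The papers [7], [8] replace the SINR constraints by conflict graphs. With $\Delta$ the ratio of link lengths, this gives loss $O(\log^*\Delta)$ with power control and $O(\log\log\Delta)$ for suitable power laws. They also show that their conflict graph approach cannot do better. We avoid this barrier by letting the conflicts depend on the rates. For arbitrary given powers, the throughput guarantee in [9] depends logarithmically on $n$, on $\Delta$ and on the power ratio.

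For packet traffic, Kesselheim [10] obtains polylogarithmic latency, with a throughput loss between a constant and a squared logarithm. Constant average delay at reduced load is known in graph models [11]. Shah, Tse and Tsitsiklis [12] prove that low delay is hard to achieve for general interference patterns. Our lower bound holds in the plane and is not computational.

Repair rules are the *contention resolution schemes* of Chekuri, Vondrák and Zenklusen [13], and we use their reduction from submodular maximization. Several standard SINR arguments are reproved below and credited where they occur.

## III. Network and interference models

A network is a set $E$ of $n$ links. Link $e$ has a sender $s_e$ and a receiver $r_e$ in the plane, and length $\ell_e=|s_e-r_e|>0$. We order links by length, breaking ties arbitrarily, and write $e\prec f$ if $e$ comes first. Let $d(e,f)$ be the least distance between a node of $e$ and a node of $f$. The length diversity is $k=\lfloor\log_2(\ell_{\max}/\ell_{\min})\rfloor$.

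Fix $\alpha>2$, $\beta\ge1$ and noise $N\ge0$. A set $S$ is *feasible* with powers $P_e>0$ if its links share no node and
$$P_e\ell_e^{-\alpha}\ge\beta\Big(N+\sum_{f\in S\setminus\{e\}}P_f|s_f-r_e|^{-\alpha}\Big)\qquad(e\in S).$$
With *power control*, any positive powers may be chosen for each $S$. With *given powers*, we always assume the margin
$$P_e\ell_e^{-\alpha}\ge2\beta N.\tag{1}$$
A *power law* is an assignment $P_e=P_0\ell_e^\gamma$. Constants depend only on $\alpha$, $\beta$ and, where present, $\gamma$. Running times assume exact arithmetic on distances and their powers.

The *capacity region* $\Lambda$ is the convex hull of the indicator vectors of feasible sets. The *affectance* of $f$ on $e\neq f$ is
$$a(f,e)=\frac{P_f}{P_e}\Big(\frac{\ell_e}{|s_f-r_e|}\Big)^\alpha,$$
and $a(e,e)=0$. Call $S$ *$\eta$-quiet* if $\sum_{f\in S}a(f,e)\le\eta$ for all $e\in S$. Under a power law, affectances are unchanged by dilating the network or changing $P_0$, so our constructions can always meet (1).

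Write $d=d(e,f)$. Whichever two nodes realize $d$, the triangle inequality gives $|s_e-r_f|\,|s_f-r_e|\le(d+\ell_e)(d+\ell_f)$. Hence, as in [7], for any powers,
$$a(e,f)\,a(f,e)\ge\big[(1+d/\ell_e)(1+d/\ell_f)\big]^{-\alpha}.\tag{2}$$
In particular, the links of a $\frac1{2\beta}$-quiet set share no node, and under (1) such a set is feasible. Every feasible set is 1-quiet.

**Lemma 1 (Signal strengthening [15]).** *A 1-quiet set can be split into $\lceil2/\eta\rceil^2$ sets that are $\eta$-quiet.*

*Proof.* Take $\lceil2/\eta\rceil$ bins. Insert the links in order, each into the bin whose current content affects it least. That affectance is at most $\eta/2$. Repeat inside each bin in the reverse order. ∎

For given powers, say that $f$ *dominates* $e$ if
$$P_f/\ell_f^2\ge2P_e/\ell_e^2\quad\text{and}\quad P_f/\ell_f^\alpha\ge2P_e/\ell_e^\alpha .$$
Thus $f$ spends more power per unit area and also receives a stronger signal. This is a strict partial order that depends only on lengths and powers. The *power diversity* $w$ is the number of links in a longest chain. Grouping the links by the length of the longest chain that ends at them splits $E$ into $w$ *classes* with no domination inside a class.

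For $e\preceq f$ in one class,
$$P_e/\ell_e^2\le2P_f/\ell_f^2,\tag{3}$$
$$P_f/\ell_f^\alpha\le2P_e/\ell_e^\alpha.\tag{4}$$
Indeed, since $\alpha>2$, a failure of (3) makes $e$ dominate $f$, and a failure of (4) makes $f$ dominate $e$.

A power law with $2\le\gamma\le\alpha$ has $w=1$. With power control we set $w=1$ and treat $E$ as one class.

## IV. The centralized approximation algorithm

### A. Problem formulation

For $x\in[0,1]^E$, let $R(x)$ contain each link $e$ independently with probability $x_e$. A *repair rule* for $x$ maps $R(x)$, possibly at random, to a feasible subset. It has *loss* at most $L$ if
$$\Pr[e\text{ is kept}]\ge x_e/L\qquad\text{for every }e\in E.$$
It then retains a $1/L$ fraction of the expected throughput for all nonnegative link weights at once. The *repair loss of a network* is the supremum, over $x\in\Lambda$, of the least loss of a rule for $x$.

### B. Approximate algorithm with randomized rounding

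#### 1) The relaxation

Consider one class. The following notation treats both power regimes together.

- With given powers, let $\mu_e=P_e$, $A_f=\{r_f\}$ and $u(f,e)=\min\{1,4\beta a(f,e)\}$.
- With power control, let $\mu_e=\ell_e^\alpha$, $A_f=\{s_f,r_f\}$ and $u(f,e)=0$.

In both cases (3) holds with $\mu$ in place of $P$. For $e\prec f$ define the *cost*
$$c(e,f)=\frac{\mu_e}{\mu_f}\Big(\frac{\ell_f}{\operatorname{dist}(s_e,A_f)}\Big)^\alpha .$$
With given powers this is $a(e,f)$.

Set $\theta=1/(4^{\alpha+1}\beta(2\beta+2))$ and $C_0=8(1+3^\alpha)$. Choose $K\ge2$ and $\varepsilon$ so that
$$\frac{2^{\alpha+2}C_0K^{2-\alpha}}{1-2^{2-\alpha}}\le\frac\theta2,\qquad \varepsilon=\frac{\theta}{2^{\alpha+2}C_0K^2}.$$
Finally, let
$$\eta=\min\Big\{\frac{\varepsilon}{(4K+2)^{\alpha}},\ \frac1{8\beta3^\alpha}\Big\},\qquad C=5\lceil2/\eta\rceil^2.$$
Define
$$D(f)=\{e\preceq f:\ |s_e-s_f|\le K\ell_f\},$$
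$$H(f)=\{g\prec f:\ |s_g-s_f|\le2K\ell_f,\ d(g,f)\ge2K\ell_g\}.$$

It would be safe to let $f$ block every other link of $D(f)$. However, a short link can lie in $D(f)$ for many mutually compatible links $f$, and would then be blocked too often. We therefore let $f$ exempt a whole set $D(g)$, with $g\in H(f)$, by paying the cost of the single link $g$.

The variables are $x_f\in[0,1]$, blocking variables $y_{ef}\ge0$ for $e\in D(f)\setminus\{f\}$, and exemption variables $z_{gf}\ge0$ for $g\in H(f)$. Other $y_{ef}$ are zero. The constraints are
$$y_{ef}+\sum_{g\in H(f):\,e\in D(g)}z_{gf}\ge x_f\qquad(e\in D(f)\setminus\{f\}),\tag{5}$$
$$\sum_{g\in H(f)}c(g,f)\,z_{gf}\le\varepsilon x_f\qquad(\text{all }f),\tag{6}$$
$$\sum_{f\succ e}\big(2y_{ef}+u(f,e)\,x_f\big)\le C\qquad(\text{all }e).\tag{7}$$
Let $Q$ be the set of $x\in[0,1]^E$ for which this system is solvable in every class. It is described by $O(n^2)$ variables and constraints. It is closed downwards, because $x_f$, $y_{\cdot f}$ and $z_{\cdot f}$ can be scaled down together.

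#### 2) Approximate algorithm

Given a solution, define for $f\succ e$ in the same class
$$W(f,e)=\begin{cases}1&\text{if }e\in D(f)\text{ and }y_{ef}\ge x_f/2,\\ u(f,e)&\text{otherwise.}\end{cases}$$
By (7),
$$\sum_{f\succ e}W(f,e)\,x_f\le C.\tag{8}$$
Call a subset $S$ of a class *admissible* if $\sum_{f\in S,\,f\succ e}W(f,e)<1$ for all $e\in S$.

**Algorithm 1 (Repair of $R(x)$ for $x\in Q$).**

1. Solve (5)–(7) for $y$ and $z$, and form $W$.
2. Choose a class uniformly at random.
3. Put each link of $R(x)$ in that class into $R'$ independently with probability $1/(2C)$.
4. Keep the links $e\in R'$ with $\sum_{f\in R',\,f\succ e}W(f,e)<1$.

#### 3) Performance analysis

Lemmas 2–4 are proved within one class.

**Lemma 2 (Quiet sets).** *Let $S$ be $\eta$-quiet for the given powers or, with power control, for some powers. Then*

*(a) $d(g,f)\ge2K\ell_g$ for all $g\prec f$ in $S$;*

*(b) $\sum_{g\in S\cap H(f)}c(g,f)\le\varepsilon$ for all $f\in S$;*

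*(c) $\sum_{f\in S,\,f\succ e}u(f,e)\le3$ for every link $e$ of the class.*

*Proof.* (a) By (2), $\eta^2\ge(1+d(g,f)/\ell_g)^{-2\alpha}$. Now use $\eta\le(2K+1)^{-\alpha}$.

(b) With given powers the sum is at most $\eta\le\varepsilon$. With power control, a link $g\in H(f)$ has $\ell_g\le d(g,f)\le2K\ell_f$. So (2) gives $c(g,f)\le(4K+2)^\alpha a(g,f)a(f,g)$. The sum is at most $(4K+2)^\alpha\eta^2\le\varepsilon$.

(c) Only given powers need a proof, and we follow [16]. Among the links of $S$ after $e$, let $g$ have the receiver nearest to $r_e$, at distance $\delta$. Any of these links $f$ with $|s_f-r_e|<\delta/2$ has length above $\delta/2$. Two such links would violate (a), so there is at most one. Every other $f\ne g$ has $|s_f-r_g|\le3|s_f-r_e|$, and (4) gives $a(f,e)\le2\cdot3^\alpha a(f,g)$. The sum is at most $2+8\beta3^\alpha\eta\le3$. ∎

**Lemma 3 (Validity of the relaxation).** $\Lambda\subseteq Q$.

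*Proof.* Let $S$ be $\eta$-quiet and let $x$ be its indicator vector. Put $z_{gf}=1$ when $g,f\in S$ and $g\in H(f)$. Put $y_{ef}=1$ when $f$ is the first link of $S$ with $e\in D(f)$, and $f\neq e$. All other variables are zero.

To check (5), let $f\in S$ and $e\in D(f)\setminus\{f\}$ with $y_{ef}=0$. The first link $g\in S$ with $e\in D(g)$ precedes $f$, and $|s_g-s_f|\le K\ell_g+K\ell_f\le2K\ell_f$. By Lemma 2(a), $g\in H(f)$, so (5) holds. Lemma 2(b) gives (6). For each $e$ at most one $y_{ef}$ is nonzero, so by Lemma 2(c) the left side of (7) is at most 5.

For a general feasible set, add these solutions over the parts given by Lemma 1. Convexity finishes the proof. ∎

**Lemma 4 (Safety).** *Every admissible set $S$ is feasible. With power control, suitable powers can be computed in polynomial time.*

*Proof.* We first show, by induction along $\prec$, that
$$\sum_{e\in S,\,e\prec f}c(e,f)\le\theta\qquad(f\in S).\tag{9}$$
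Fix $f\in S$, put $U=\{e\in S:e\prec f\}$, and assume (9) for all links of $U$.

*Packing.* We claim that for every link $g$ of the class and every $t\ge1$,
$$\sum\{\mu_e:\ e\in U,\ e\preceq g,\ |s_e-s_g|\le t\ell_g\}\le C_0t^2\mu_g.\tag{10}$$
From the links in this sum, repeatedly select the last remaining link $h$, and remove it together with all remaining $e$ such that $|s_e-s_h|\le2\ell_h$. Each such $e\ne h$ has $c(e,h)\ge3^{-\alpha}\mu_e/\mu_h$. By (9) for $h$, the removed group has total $\mu$ at most $(1+3^\alpha)\mu_h$.

The discs of radius $\ell_h$ about the selected senders are disjoint, and they lie within distance $2t\ell_g$ of $s_g$. Hence $\sum_h\ell_h^2\le4t^2\ell_g^2$. By (3), $\mu_h\le2\mu_g\ell_h^2/\ell_g^2$. This proves (10). In particular,
$$\sum_{e\in U\cap D(g)}\mu_e\le C_0K^2\mu_g\qquad\text{for every }g.\tag{11}$$

*Far links.* If $2^jK\ell_f<|s_e-s_f|\le2^{j+1}K\ell_f$ with $j\ge0$, then $\operatorname{dist}(s_e,A_f)\ge2^{j-1}K\ell_f$. Apply (10) with $g=f$ to each of these rings:
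$$\sum_{e\in U\setminus D(f)}c(e,f)\le\sum_{j\ge0}\frac{C_0(2^{j+1}K)^2}{(2^{j-1}K)^\alpha}\le\frac\theta2.\tag{12}$$

*Near links.* Suppose that $U\cap D(f)$ is nonempty. For each $e$ in it, admissibility gives $y_{ef}<x_f/2$. So $x_f>0$, and the sum over $g$ in (5) exceeds $x_f/2$.

If $g\in H(f)$ and $e\in D(g)$, then $|s_e-s_g|\le\frac12\operatorname{dist}(s_g,A_f)$, and therefore $c(e,f)\le2^\alpha(\mu_e/\mu_g)\,c(g,f)$. By (11) and (6),
$$\sum_{e\in U\cap D(f)}c(e,f)\le\frac2{x_f}\sum_{g\in H(f)}z_{gf}\sum_{e\in U\cap D(g)}c(e,f)\le2^{\alpha+1}C_0K^2\varepsilon=\frac\theta2 .$$
Together with (12), this proves (9).

*Given powers.* By (9), each link of $S$ receives affectance at most $\theta\le1/(4\beta)$ from earlier links. Since $W\ge u$, admissibility bounds the affectance from later links by $1/(4\beta)$. So $S$ is $\frac1{2\beta}$-quiet, and hence feasible.

*Power control.* We use the power assignment of Kesselheim [5]. By (9), if $e\prec f$ are in $S$, then $s_e$ is at least $4\ell_e$ from both nodes of $f$. So no node is shared. Going from the last link to the first, define
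$$I_e=N+1+\sum_{f\in S,\,f\succ e}P_f|s_f-r_e|^{-\alpha},\qquad P_e=2\beta\ell_e^\alpha I_e.$$
Fix $g\in S$ and let $J=\sum_{e\in S,\,e\prec g}P_e|s_e-r_g|^{-\alpha}$. Let $e,f\in S$ with $e\prec g$ and $e\prec f$. Then $|s_f-r_e|\ge|s_f-s_e|/2$. Also, one of $|s_e-s_f|$ and $|s_e-r_g|$ is at least $|s_f-r_g|/2$. Hence
$$\frac{\ell_e^\alpha}{|s_e-r_g|^\alpha|s_f-r_e|^\alpha}\le\frac{4^\alpha\,(c(e,g)+c(e,f))}{|s_f-r_g|^\alpha}.$$
Substitute the definition of $P_e$ into $J$, and sum over $e$ first, using (9):
$$J\le4^{\alpha+1}\beta\theta\Big(N+1+\sum_{f\in S}P_f|s_f-r_g|^{-\alpha}\Big)=\frac{I_g+2\beta I_g+J}{2\beta+2}.$$
Thus $J\le I_g$. The signal of $g$ is $2\beta I_g$, while noise and interference total at most $2I_g$. ∎

**Theorem 1 (Loss of the centralized algorithm).** *The polytope $Q$ contains $\Lambda$. For every $x\in Q$, Algorithm 1 is a polynomial-time repair rule with loss at most $4Cw$. The loss is constant with power control and for power laws with $2\le\gamma\le\alpha$.*

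*Proof.* The inclusion is Lemma 3. The output is admissible, so it is feasible by Lemma 4. A link $e$ enters $R'$ with probability $x_e/(2Cw)$. Given this, the sum in step 4 has mean at most $1/2$ by (8). By Markov's inequality, $e$ is then kept with probability at least $1/2$. ∎

**Corollary 1 (Submodular utility).** *A nonnegative monotone submodular function $F$, given by value queries, can be maximized over feasible sets within an expected factor $O(w)$ in polynomial time.*

*Proof.* On any downward closed polytope that allows linear optimization, the continuous greedy algorithm [14] finds $x$ for which $\mathbb E\,F(R(x))$ is at least $1-1/\mathrm e-o(1)$ times the value of every integer point. Apply it to $Q$.

A repair rule is *monotone* if enlarging the sample never raises the survival probability of a link already in it. Algorithm 1 is monotone. By [13], a monotone rule with loss $L$ retains a $1/L$ fraction of $\mathbb E\,F(R(x))$. ∎

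The integer program of [1] asks for $T$ feasible slots that cover every link and maximize the weighted throughput per slot.

**Corollary 2 (Frames).** *If that program is feasible, one can compute in polynomial time a frame of $O(wT)$ feasible slots that covers every link and has expected throughput per slot $\Omega(\mathrm{OPT}/w)$.*

*Proof.* Maximize the throughput over $x\in Q$ with all $x_e\ge1/T$. The average of an optimal frame is such a point. By (8), $\sum_{f\succ e}W(f,e)\le CT$. So first-fit, from the last link to the first, splits each class into $CT+1$ admissible sets. Use these $w(CT+1)$ slots, and equally many produced by rounding $x$ and applying Algorithm 1. ∎

## V. The priority algorithm for packet traffic

In every slot, a packet arrives at link $e$ with probability $\rho x_e$, independently over links and slots. Here $x\in\Lambda$ is known, and $\rho$ is the *load*. Queues start empty, and an active link delivers one packet. A packet's *wait* is its sending slot minus its arrival slot.

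### A. Algorithm description

Compute $W$ once from $x$, and give each class every $w$-th slot. In such a slot, scan the class from the last link to the first. Activate $e$ if it has a packet and the links $f$ already activated have $\sum_fW(f,e)<1$. An active link sends its oldest packet. The active set is admissible, and hence feasible.

### B. Performance analysis

**Theorem 2 (Delay of the priority algorithm).** *If $\rho\le1/(300(C+1)w)$, then for every link, every arrival slot and every integer $d\ge1$, an arriving packet satisfies*
$$\Pr[\text{wait}\ge wd]\le2^{-d}.$$
*With power control, or a power law with $2\le\gamma\le\alpha$, the mean wait on every link is therefore at most one slot at a constant load.*

*Proof.* Number the slots of one class as *rounds*. Assign each packet to the first round at or after its arrival. It suffices to show that a packet waits $d$ or more rounds with probability at most $2^{-d}$.

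Order the possible packets by link, last link first, and then by arrival slot. The fate of a packet does not depend on those that follow it in this order. We use induction on the order.

Consider a packet of link $e$ in round $t$. Give weight $W(f,e)$ to the packets of each $f\succ e$, and weight 1 to earlier packets of $e$. By (8), the expected weight arriving per round is at most $\nu=1/300$.

If our packet waits $d$ or more rounds, then weight at least 1 is sent in each of the rounds $t,\dots,t+d-1$. So one of two events occurs.

- Weight at least $d/2$ arrives in rounds $t-2d,\dots,t+d-1$. This weight is a sum of independent variables in $[0,1]$ with mean at most $3d\nu$. By the Chernoff bound, the probability is at most $(6\mathrm e\nu)^{d/2}\le4^{-d}$.
- Packets from rounds before $t-2d$, of total weight at least $d/2$, are still waiting at round $t$. By induction, the expected weight of such packets is at most $\nu\sum_{s>2d}2^{-s}=\nu4^{-d}$. By Markov's inequality, the probability is at most $4^{-d}$.

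The total is at most $2\cdot4^{-d}\le2^{-d}$. ∎

## VI. Lower bounds and tightness

### A. Repair loss and delay

The next theorem shows that a long domination chain is an obstruction whatever lengths and powers it consists of.

**Theorem 3 (Lower bound for every choice of powers).** *There is a constant $c_1>0$ with the following property. Take any domination chain of $w\ge2$ length–power pairs satisfying (1), and suppose that $m=\lfloor c_1w/\log w\rfloor\ge8$. Then some network that uses only these pairs has $x=(1/m,\dots,1/m)\in\Lambda$, and:*

*(a) every repair rule for $x$ has loss at least $m/3$;*

*(b) for every load $\rho\in[1/m,1]$, every scheduler and every $T\ge m$, there is a link on which, in expectation, at least half of the packets of the first $T$ slots wait $\lfloor m/8\rfloor$ slots or more.*

*Proof.* Since $\alpha>2$, there is a constant $\kappa\ge1$ such that links of equal power and length $\ell$ are $\frac1{2\beta}$-quiet when their senders form a square grid of spacing at least $\kappa\ell$. Let $G$ be the power of two in $[m^3,2m^3)$, and put
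$$\Gamma=(5\kappa G)^\alpha,\qquad Z=4m^2\Gamma=m^{O(1)}.$$
Take every $\lceil\log_2Z\rceil$-th member of the chain. For small $c_1$ this gives $m$ pairs $(\ell_i,P_i)$. Of any two, one exceeds the other by a factor at least $Z$ in both $P/\ell^2$ and $P/\ell^\alpha$.

*The network.* Let $\sigma_i$ be the least power of two that is at least $\kappa\ell_i$. Take a square of side $G\max_i\sigma_i$, and measure areas $|\cdot|$ as fractions of it. For each $i$, tile the square with tiles of side $\sigma_i$. At each tile centre, place the sender of a link of length $\ell_i$ and power $P_i$. These links form *level* $i$. Each level is feasible, so $x\in\Lambda$.

Give each link a weight $b_e$ equal to the area of its tile. Each level then has weight 1. Group the tiles of each level into $G\times G$ *blocks*. Blocks of different levels are nested or disjoint.

*Levels exclude each other.* Let $S$ be feasible, and let $\Omega_i$ be the union of the level-$i$ blocks that contain a level-$i$ link of $S$. We claim that $|\Omega_i\cap\Omega_j|\le1/m^2$ for $i\ne j$.

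Assume $\ell_i\le\ell_j$. Fix a block $B$ of $\Omega_j$ and a level-$j$ link $f\in S$ in it. For every level-$i$ link $e$ in $B$, all nodes of $e$ and $f$ lie within $5\kappa G\ell_j$ of each other. If pair $j$ dominates pair $i$, then $a(f,e)\ge Z/\Gamma>1$, so $S$ contains no such $e$. Otherwise $a(e,f)\ge Z(\ell_i/\ell_j)^2/\Gamma$, so $S$ contains at most $\Gamma(\ell_j/\ell_i)^2/Z$ of them. Their blocks cover at most a fraction $4\Gamma/Z=1/m^2$ of $B$. This proves the claim. By inclusion–exclusion, $\sum_i|\Omega_i|\le2$.

*Random sets.* Let $V$ contain each link independently with probability at most $p$. Let $X_B$ be the fraction of the $G^2$ links of block $B$ that lie in $V$. Every feasible $S\subseteq V$ satisfies
$$b(S)\le2p+\sum_B|B|\,(X_B-p)_+ .$$
Each $X_B$ has mean at most $p$ and standard deviation at most $1/G$, and $\sum_B|B|=m$. Therefore
$$\mathbb E\max\{b(S):S\subseteq V\text{ feasible}\}\le2p+1/m^2.\tag{13}$$

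For (a), take $p=1/m$. The kept weight has mean at most $3/m$, whereas $\sum_eb_ex_e=1$.

For (b), let $d=\lfloor m/8\rfloor$. A link that sends a packet with wait below $d$ had an arrival in the last $d$ slots. By (13) with $p=d\rho/m$, the expected weight of such packets sent in one slot is at most $\rho/4+1/m^2\le3\rho/8$. The packets of the first $T$ slots have expected weight $\rho T$. Those with wait below $d$ have expected weight at most $(T+d)\,3\rho/8\le\rho T/2$. Averaging over links gives (b). ∎

Thus, for any set of allowed length–power pairs satisfying (1), the repair loss is bounded over all networks exactly when the domination chains in that set have bounded length. By Theorem 2, the same criterion decides whether constant delay is possible at a constant load.

### B. The exact order for power laws

**Theorem 4 (Repair loss outside the range).** *For a power law with $\gamma\notin[2,\alpha]$, the worst repair loss over networks of length diversity at most $k$ is $\Theta(k/\log k)$ as $k\to\infty$.*

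*Proof.* The numbers $\gamma-2$ and $\gamma-\alpha$ have the same sign. So lengths in $[1,2^k]$ with a sufficiently large constant ratio form a domination chain of $\Omega(k)$ pairs. Theorem 3 gives the lower bound.

For the upper bound, fix $x\in\Lambda$ and a parameter $M\ge2$, and scale so that $\ell_{\min}=1$. *Band* $i$ consists of the links with length in $[M^i,M^{i+1})$. Its *cells* group these links by the position of the sender in a square grid of side $\sigma_i=M^{i+1+|\gamma|/\alpha}$. A cell is *light* if its $x$-values sum to at most 1, and *heavy* otherwise. We give one rule for each kind and choose between them by a fair coin.

*Light cells.* Within band $i$, lengths are at most $\sigma_i$ and $a(e,f)\le(\sigma_i/|s_e-r_f|)^\alpha$. So there is a constant $t$ such that links from distinct cells of one band are feasible together if the grid coordinates of the cells agree modulo $t$. Choose a band and a pair of residues uniformly. In each chosen light cell, keep one uniformly random sampled link. By Jensen's inequality, a sampled link of such a cell wins with probability at least $1/2$. The loss on light cells is $O(1+k/\log M)$.

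*Heavy cells.* Two links of one cell have affectance at least $M^{-O(1)}$ on each other. So a feasible set has at most $M^{O(1)}$ links in a cell, and the $x$-values of a cell sum to at most $M^{O(1)}$. It also follows that a random feasible set with marginals $x$ meets each heavy cell with probability at least $M^{-O(1)}$.

Draw such a set independently of $R(x)$. Split it by Lemma 1 into $M^{-C'}$-quiet parts, for a large constant $C'$, and choose a part uniformly. Let $E^*$ be the union of the cells that this part meets. In each of them fix one link of the part, and write $e^*$ for the link fixed in the cell of $e$.

Thin $R(x)\cap E^*$ at a rate $p$ to get $R'$. Let $V$ consist of the links of $R'$ that have no other link of $R'$ in their cell. The map $e\mapsto e^*$ is injective on $V$. It changes lengths and powers by factors $M^{O(1)}$, and it moves nodes by at most $M^{O(1)}\ell_e$. These exponents do not depend on $C'$. So for distinct $e,f\in V$,
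$$|s_e-r_f|\ge\max(\ell_e,\ell_f)\ \Longrightarrow\ a(e,f)\le M^{O(1)}a(e^*,f^*).\tag{14}$$

Suppose first that $\gamma\le0$ or $\gamma>\alpha$. If the premise of (14) failed, the nodes of $e^*$ and $f^*$ would lie within $M^{O(1)}$ times the larger of their lengths. Then one of them would have affectance at least $M^{-O(1)}$ on the other: the shorter on the longer if $\gamma\le0$, and the longer on the shorter if $\gamma>\alpha$. This is impossible for large $C'$. So (14) applies to all pairs, $V$ is $\frac1{2\beta}$-quiet, and we keep $V$.

Now let $0<\gamma<2$. Then (4) holds for all $e\preceq f$, and Lemmas 2 and 3 did not use (3). Treating $E^*$ as one class, we therefore obtain weights $W$ satisfying (8). Keep the links $e\in V$ with $\sum_{f\in R',\,f\succ e}W(f,e)<1$. They form an admissible set. Lemma 4 used (3) only to prove (11) and (12), and we check these directly.

- A link $e\prec f$ outside $D(f)$ satisfies the premise of (14). This gives (12) for large $C'$.
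- Let $g\in E^*$. A link $e\in V\cap D(g)$ outside the cell of $g$ has $a(e^*,g^*)\ge M^{-O(1)}P_e/P_g$. For large $C'$, these links have total power at most $P_g$. At most one link of $V\cap D(g)$ lies in the cell of $g$, and its power is at most $P_g$. This gives (11).

So the kept set is feasible.

In both cases take $p=M^{-O(1)}$ so small that, for each link, the expected number of other links of $R'$ in its cell, plus its expected $W$-sum where that is used, is at most $1/2$. By Markov's inequality, the loss on heavy cells is $M^{O(1)}$. Finally, choose $M=k^\delta$ with a constant $\delta>0$ so small that this loss is at most $\sqrt k$. The overall loss is $O(k/\log k)$. ∎

### C. Submodular utilities

Outside the range $[2,\alpha]$, no other method can replace independent rounding in Corollary 1. The proof hides a good solution by the symmetrization technique of [17], nested over many scales. The nesting is in the spirit of the group Steiner lower bound [18].

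**Theorem 5 (Query lower bound).** *Fix a power law with $\gamma\notin[2,\alpha]$. Every randomized algorithm that makes polynomially many value queries and returns a feasible set has approximation ratio $\Omega(\log\log n)$ for monotone submodular maximization, for infinitely many $n$.*

*Proof.* Call a network *$M$-bounded*, for $M\ge2$, if it lies in the unit square and has at most $M$ links, all with lengths in $[1/M,1]$. A *$t$-array* of it consists of $t^2$ copies, scaled by $s/t$ and placed at the lower left corners of the squares of a $t\times t$ grid in the unit square. For $s\le1/2$, the affectance on a link from all other copies is at most
$$\sum_{j\ge1}8j\,M^{1+|\gamma|}(2s/j)^\alpha .$$
We choose $s=M^{-O(1)}$, independently of $t$, to make this at most $1/M$.

*The network.* A *gadget* is the union of an $M$-bounded network, its *large side*, with a $t$-array of the same network, its *small side*. Let $f$ be on the large side and $e$ on the small side. If $\gamma<2$, then $a(e,f)\ge M^{-O(1)}t^{-\gamma}$. If $\gamma>\alpha$, then $a(f,e)\ge M^{-O(1)}t^{\gamma-\alpha}$. In either case we can choose $t=M^{O(1)}$ so that
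$$\text{a 1-quiet set that meets the large side meets at most }t^2/M\text{ small copies.}\tag{15}$$

Let $B\ge2$ be an integer. Let $E_0$ be one link of length 1, which is $B$-bounded. Let $E_{j+1}$ be a $B$-array of the gadget made from $E_j$. If $E_j$ is $M$-bounded with $M\ge B$, then $E_{j+1}$ is $M^{C_1}$-bounded, for an integer constant $C_1\ge2$. For large $h$, take $B=C_1^h$ and the network $E_h$. Then $B^2\le n\le B^B$, so $\log\log n=O(h)$.

*The function.* In every gadget, at every depth, mark one side independently and uniformly. For a set $S$, define values from the bottom up. A single link has value 1 if it is in $S$, and 0 otherwise. A small side has the average value of its copies. For a copy of $E_{j+1}$, let $X$ and $Y$ be the average values of the marked and the unmarked sides of its $B^2$ gadgets. Its value is
$$\Phi(X,Y)=X+Y-\tfrac14(X+Y)^2+\tfrac14\big(|X-Y|-1/h\big)_+^2 .$$
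Let $F(S)$ be the value of $E_h$.

On $[0,1]^2$ we have $0\le\Phi\le X+Y-XY\le1$ and
$$\partial_X\Phi=1-\tfrac12(X+Y)+\tfrac12\psi(X-Y),\qquad\psi(v)=\operatorname{sign}(v)\,(|v|-1/h)_+ .$$
The function $\psi$ is nondecreasing and 1-Lipschitz. So $\partial_X\Phi$ is nonincreasing in both variables, and it is at least $1-\max(X,Y)\ge0$. The same holds for $\partial_Y\Phi$. Composition with $\Phi$ therefore preserves monotonicity and diminishing marginal values, and $F$ is monotone submodular.

*A good solution.* Choose the marked side recursively in every gadget. Each chosen link receives affectance at most $1/B$ from each of at most $2h$ arrays, so this set is feasible for large $h$. Since $\Phi(X,0)\ge X-1/(2h)$, its value is at least $1/2$.

*What the algorithm sees.* Define $\bar F$ in the same way, but with $\varphi(X+Y)$ in place of $\Phi$, where $\varphi(v)=v-v^2/4$. This function does not depend on the marks. Let $v_j$ be its largest value on a 1-quiet subset of $E_j$. By (15), the two sides of a gadget have total value at most $v_j+1/B$. So $v_{j+1}\le\varphi(v_j+1/B)$. On $[0,2]$, $\varphi$ is increasing and 1-Lipschitz, and $\varphi(4/(j+4))\le4/(j+5)$. By induction $v_j\le4/(j+4)+j/B$. Hence $\bar F\le5/h$ on feasible sets.

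Fix $S$, and compute the side values as for $\bar F$. At each copy, $X-Y$ is an average of $B^2$ independent symmetric variables in $[-1,1]$. If $|X-Y|\le1/h$ at all of the at most $hn$ copies, then $F(S)=\bar F(S)$. Hoeffding's inequality gives
$$\Pr[F(S)\ne\bar F(S)]\le2hn\exp\big(-B^2/(2h^2)\big)=n^{-\omega(1)}.$$

Fix the algorithm's coins and run it on $\bar F$. With probability $1-n^{-\omega(1)}$ over the marks, $F$ agrees with $\bar F$ on all its queries and on its output. In that case the run on $F$ is the same. So for some marking, the expected value of the output is at most $6/h$, while the optimum is at least $1/2$. ∎

### D. Rules that ignore the fractional solution

**Theorem 6 (The rates are needed).** *Assume power control, or a power law with $2\le\gamma<\alpha$. For every $h$ there is a network in which any single repair rule has loss at least $h/4$ for some $x\in\Lambda$.*

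*Proof.* Let $\delta=1/(h(2h)^h)$. We build a network whose links are the vertices of a rooted tree with $h$ levels, with two properties. Every level and every root-to-leaf path is feasible. A feasible set that contains a link meets at most a fraction $\delta$ of the subtrees at its children.

Start from one link. Given such a tree $\mathcal T$, take $B$ copies and add a root $f$ as follows.

*Power law.* We maintain that, within each level and each path, all affectance sums are strictly below $1/(2\beta)$. Place $B$ translates of $\mathcal T$ so far apart that the levels keep this property. Choose $\tau>0$ with $\tau\sum_{e\in\mathcal T}\ell_e^\gamma<1/(2\beta)$. Put $r_f$ at distance $(\ell_f^{\alpha-\gamma}/\tau)^{1/\alpha}$ from the origin, and $s_f$ farther out on the same ray. As $\ell_f\to\infty$, we have $a(f,e)\to0$ and $a(e,f)\to\tau\ell_e^\gamma$. So for large $\ell_f$ the paths keep the property too.

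*Power control.* We maintain (9), with strict inequality, on levels and paths. This implies feasibility by the last part of Lemma 4. Translate $\mathcal T$ so far from the origin that $\sum_{e\in\mathcal T}(\ell_e/|s_e|)^\alpha<\theta$. Take its dilations about the origin by $\lambda,\dots,\lambda^B$. Costs between different copies tend to zero as $\lambda\to\infty$, so for large $\lambda$ the levels keep the property. Put $r_f$ at the origin and $s_f$ very far away. Then the paths keep it too. By (2), for any powers, $a(e,f)a(f,e)\ge(2+2|s_e|/\ell_e)^{-\alpha}$. Within a feasible set that contains $f$, these products sum to at most 1.

In both cases, the number of links that can be feasible together with $f$ is bounded independently of $B$. A large $B$ gives the second property.

Now choose a path $\Pi$ by descending to uniformly random children. Set $x_e=1/(2h)$ off $\Pi$ and $x_e=1/2+1/(2h)$ on $\Pi$. This is a mixture of $\Pi$ and the levels, so $x\in\Lambda$.

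Let $R_0$ contain every link with probability $1/(2h)$, independently of each other and of $\Pi$. The law of $(\Pi,R(x))$ has density at most $(2h)^h$ with respect to that of $(\Pi,R_0)$. On input $R_0$, the output $S$ of the rule is independent of $\Pi$. Conditioning on the topmost link of $S$ on $\Pi$ shows that $\Pr[|S\cap\Pi|\ge2]\le\delta$. So on input $R(x)$,
$$\mathbb E|S\cap\Pi|\le1+h(2h)^h\delta=2 .$$
Since $\sum_{e\in\Pi}x_e\ge h/2$, the loss is at least $h/4$ for some $\Pi$. ∎

## VII. Conclusion

For power laws in the plane, under the noise margin (1), independent rounding can always be repaired at constant loss exactly when power grows at least as fast as $\ell^2$ and no faster than $\ell^\alpha$. The same range governs constant single-hop delay at constant load, and constant-factor maximization of monotone submodular utilities. Unlimited power control achieves all three. Uniform power achieves none, and its worst-case repair loss is $\Theta(k/\log k)$.

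The constants are large and have not been optimized, and the weights $W$ are computed centrally. We do not know whether the $\log\log n$ bound is tight, or whether Theorem 2 extends to multi-hop routes with delay proportional to the number of hops.
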